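# Worst-Case Sublinear Rates of ADMM for Isotropic TV Norm Compressed Sensing with Random Fourier Masks on Dyadic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the local linear rate of ADMM for isotropic Total Variation (TV) compressed sensing does not extend to all exactly recovered images, even for a typical mask. Observe $m$ random frequencies of a square 2D image with $N$ pixels and side a power of two, where $m/N\le 0.9$ is fixed or decays slowly. For every $\varepsilon>0$, with probability tending to one, some image depending on the mask has $O(m/\log N)$ nonzero gradients and is the unique minimizer, yet the auxiliary variable of ADMM converges more slowly than $k^{-\varepsilon}$. This holds for every step size, from an open set of initial guesses. Over all problems with a unique minimizer and $M\ge3$ undetermined frequencies, the exact worst-case rate of that variable is $k^{-1/(2^M-2)}$. Under uniqueness the image error is $o(k^{-1/2})$, and the exponent $1/2$ is optimal.

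## 1 Introduction

### 1.1 TV Norm Compressed Sensing with Fourier Data

Consider real images on a periodic $d$-dimensional grid with $N$ pixels. Let $\mathcal K$ be the forward difference gradient. Let $Au$ be the restriction of the discrete Fourier transform of $u$ to a *mask* $\Omega$ of $m$ frequencies containing zero. An image $u_*$ is reconstructed by solving

$$\min_u\ \|\mathcal Ku\|_{1,2}\quad\text{subject to}\quad Au=Au_*,\qquad \|v\|_{1,2}=\sum_j|v_j|.\tag{1}$$

Here $j$ runs over the pixels and $|\cdot|$ is the Euclidean norm of $\mathbb R^d$. Put $v_*=\mathcal Ku_*$ and $S=\{j:v_{*,j}\ne0\}$. Pixels outside $S$ are called *flat*.

Let $V=\mathcal K\,\mathrm{Kernel}(A)$, and let $C$ be the orthogonal projection onto $V$. The dimension $M$ of $V$ is the number of undetermined frequencies, that is, those outside $\Omega\cup-\Omega$. Two properties of (1) will matter:

- **(U)** $u_*$ is the unique minimizer.
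- **(T)** The smallest principal angle $\theta_1$ between $V$ and the space of fields supported in $S$ is positive.

### 1.2 ADMM and Its Fixed Points

ADMM with step size $1/\tau$ is equivalent to Douglas–Rachford splitting (DRS) in an auxiliary variable $q_k$ [1, Table 1]. With the shrinkage $S_\tau(q)_j=(1-\tau/|q_j|)_+q_j$, it reads

$$\begin{aligned}v_k&=S_\tau(q_k),& p_k&=(q_k-v_k)/\tau,\\ \mathcal Ku_{k+1}&=v_*+C(v_k-\tau p_k-v_*),\quad& q_{k+1}&=\tau p_k+\mathcal Ku_{k+1}.\end{aligned}\tag{2}$$

The image iterate $u_k$ satisfies $Au_k=Au_*$, and $p_k$ is the multiplier. The sequence $q_k$ converges to a fixed point $q_\infty$.

A *certificate* is a field $\eta\in V^\perp$ with $|\eta_j|\le1$ everywhere and $\eta_j=v_{*,j}/|v_{*,j}|$ on $S$. Under (U), certificates exist and the fixed points are the fields $v_*+\tau\eta$ [1, Lemma 4.2]. A fixed point is *interior* if $|\eta_j|<1$ at every flat pixel. Otherwise it is a *boundary* fixed point.

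Gil Torres, Jacobs and Zhang [1, Theorem 1.2] fix an image and draw a random mask with $m\gtrsim|S|\log N$. For small $\tau$ and an interior limit, they prove with high probability the local linear rate

$$\cos\theta_1+\max_{j\in S}\frac{2\tau}{|v_{*,j}|}.\tag{3}$$

Randomness enters their proof only through (U) and (T). They suggest that a redefined angle could give a similar result at boundary fixed points [1, Section 4.6].

### 1.3 The Main Result: Sublinear Rates for a Typical Mask

For an integer $L\ge1$, put $\beta_L=1/(2^{L+1}-2)$.

**Definition 1.1.** Problem (1) is *$L$-slow* if, for every $\tau>0$, there are a fixed point $q_*$ and an open set of initial guesses, of Lebesgue density one at $q_*$, from which

$$\|q_k-q_\infty\|=\Theta(k^{-\beta_L}),\qquad \|u_k-u_*\|=\Theta(k^{-1/2-\beta_L}).$$

**Theorem 1.1.** *For every $L\ge2$ there is $c_L>0$ with the following property. Let the grid be $n\times n$ with $n$ a power of two, and let $N^{1-c_L}\le m\le0.9N$. Draw $\Omega$ uniformly among the masks of size $m$. With probability tending to one as $n\to\infty$, both statements below hold.*

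*(i) There is an image, depending on $\Omega$, with*

$$|S|\le36(L+1)\frac m{\log N},$$

*for which (1) satisfies (U) and (T) and is $L$-slow.*

*(ii) Every image with $|S|\le c\,m/\log^3N$ satisfies (U), and (2) converges linearly for every $\tau$ and $q_0$. Here $c>0$ is an absolute constant.*

Part (ii) shows that the sparsity in part (i) is optimal up to a factor $O(\log^2N)$. The next theorem determines the worst behavior over all masks.

**Theorem 1.2.** *(i) In any dimension, assume (U) and $M\ge2$. For every $\tau$ and $q_0$,*

$$\|q_k-q_\infty\|=O\big(k^{-1/(2^M-2)}\big),\qquad \|u_k-u_*\|=O\big(k^{-1/2-1/(2^M-2)}\big).$$

*(ii) Both bounds are attained for every $M\ge3$. There is an integer-valued $M\times30$ image, with one line of $M$ frequencies unobserved, for which (U) holds, $\sin\theta_1\ge1/20$, and (1) is $(M-1)$-slow.*

In the examples of Theorem 1.2(ii), the quantity (3) is below $0.999$ for all $M$ when $\tau\le10^{-4}$. Nevertheless the true exponent of $q_k$ tends to zero as $M$ grows. No redefinition of the angle can therefore give a linear rate from (U) and (T) alone.

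These results do not contradict [1]. All fixed points of our examples are boundary fixed points. Moreover, in Theorem 1.1(i) the image is chosen after the mask, and the constant $36(L+1)$ is larger than the one allowed in [1].

### 1.4 Related Work, Contributions and Outline

The angle formula for basis pursuit is due to Demanet and Zhang [2]. Local linear convergence is known under a nondegeneracy condition for partly smooth functions [3], and under strict complementarity for a broad class of conic programs [4]. Recent negative results for ADMM include regions of slow progress in conic programs [5] and residual lower bounds on instances that depend on the iteration horizon [6].

Repeated square roots in error bounds come from facial reduction and the singularity degree [7, 8, 9]. Section 2.2 specializes that theory to a product of balls. Such error bounds give upper bounds on convergence rates [10], and the exponent $\beta_L$ appears for alternating projections in [11]. The closest lower bounds we know are those of Ochiai, Sekiguchi and Waki [12]. They attain the exponents $1/2$ and $1/6$ for alternating projections with one and two second-order cones.

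The main contribution is Theorem 1.1(i). There the constraint space cannot be designed: it consists of discrete gradients and is determined by a random mask. The proof starts from the fact that a random mask misses a whole coset of a small subgroup. This observation is known from lower bounds for sparse recovery [13, 14]. We use it to make the certificate highly degenerate while keeping recovery exact. The second contribution is the exact dependence on $M$ in Theorem 1.2. Theorem 1.1(ii) follows from our upper bounds and a known restricted isometry estimate.

Section 2 collects basic inequalities and introduces chains of pixels. Section 3 proves matching rates for chains and deduces Theorem 1.2. Section 4 proves Theorem 1.1, and Section 5 gives concluding remarks.

## 2 Preliminaries

### 2.1 Notation and Basic Inequalities

Until the end of Section 3.2, we assume (U) and fix $\tau$. Constants implied by $\lesssim$ may depend on the problem, on $\tau$, and on a chosen fixed point or chain. They do not depend on $k$ or $q_0$. We write $z_E$ for the restriction of a field to a set of pixels $E$. We often use that $\mathrm{dist}(z,\mathrm{Kernel}\,\Phi)\lesssim\|\Phi z\|$ for a fixed linear map $\Phi$.

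The iterates satisfy $|p_{k,j}|\le1$ and $v_{k,j}=|v_{k,j}|p_{k,j}$. Both $v_k$ and $\tau p_k$ are nonexpansive functions of $q_k$. Put

$$e_k=v_k-v_*,\qquad a_k=(I-C)e_k,\qquad b_k=\tau Cp_k.$$

Then (2) gives

$$q_{k+1}-q_k=-a_k-b_k,\qquad \mathcal K(u_{k+1}-u_*)=e_k+q_{k+1}-q_k.\tag{4}$$

Let $D_k$ be the distance from $q_k$ to the set of fixed points, and define

$$r_k=\|q_{k+1}-q_k\|,\qquad g_k=\|v_*\|_{1,2}-\langle v_*,p_k\rangle\ge0,\qquad \epsilon_k=(r_k^2+2\tau g_k)^{1/2}.$$

The DRS map is firmly nonexpansive [15]. Hence balls centered at fixed points are invariant, $D_k\le\|q_k-q_\infty\|\le2D_k$, and

$$r_{k+1}^2+\|b_{k+1}-b_k\|^2\le r_k^2.\tag{5}$$

We also need the elementary inequality

$$|p-\nu|^2\le2\langle\nu,\nu-p\rangle\qquad\text{for }|p|\le1=|\nu|.\tag{6}$$

**Lemma 2.1.** *We have $D_{k+1}^2\le D_k^2-\epsilon_k^2$ and $\epsilon_k^2\le2r_kD_k$. For every certificate $\eta$,*

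$$\|Cp_k\|+\|(p_k-\eta)_S\|\lesssim\epsilon_k.$$

*Proof.* Let $q_*=v_*+\tau\eta$. Since $C\eta=0$ and $\langle v_k,p_k-\eta\rangle\ge0$,

$$\langle q_k-q_*,a_k+b_k\rangle=r_k^2+\tau\langle e_k,p_k-\eta\rangle\ge r_k^2+\tau g_k.$$

Take $q_*$ nearest to $q_k$. Expanding $\|q_{k+1}-q_*\|^2$ gives the first claim, and the Cauchy–Schwarz inequality gives the second. For the last claim, note that $\|b_k\|\le r_k$ and, by (6), $2g_k\ge\sum_{j\in S}|v_{*,j}||p_{k,j}-\eta_j|^2$. ∎

### 2.2 Chains of Saturated Pixels

**Definition 2.1.** A *chain of length $L\ge0$* consists of a certificate $\eta$ and a partition of its *saturated set*

$$\Sigma=\{j:|\eta_j|=1\}=S\cup F_1\cup\dots\cup F_L,\qquad F_i\ne\emptyset,$$

with the following property. For each $i$, some $z^{(i)}\in V$ is a positive multiple of $\eta_j$ at every $j\in F_i$ and vanishes outside $S_i=S\cup F_1\cup\dots\cup F_i$. We put $S_0=S$.

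**Lemma 2.2.** *A chain exists. If $M\ge2$, there is one of length at most $M-1$.*

*Proof.* Choose a certificate $\eta$ with the fewest saturated pixels. Suppose that $S_i\ne\Sigma$ has been constructed, and let $W=\{\psi\in V^\perp:\psi_{S_i}=0\}$.

No $\psi\in W$ has $\langle\psi_j,\eta_j\rangle<0$ at every $j\in\Sigma\setminus S_i$. Otherwise $\eta+t\psi$ would be a certificate with fewer saturated pixels for small $t>0$. By Gordan's alternative, some nonzero field $(\lambda_j\eta_j)_j$ with $\lambda_j\ge0$, supported in $\Sigma\setminus S_i$, is orthogonal to $W$. Equivalently, it agrees outside $S_i$ with an element of $V$. Choose such a field with maximal support, and call the support $F_{i+1}$. Repeating this step produces a chain.

Suppose that $L\ge2$. By translation invariance, the rank of the evaluation $z\mapsto z_j$ on $V$ does not depend on $j$. If this rank were one, $z^{(2)}+tz^{(1)}$ with large $t$ would contradict the maximality of $F_1$. So the rank is at least two. The fields $z^{(1)},\dots,z^{(L-1)}$ are linearly independent and vanish at a pixel of $F_L$. Hence $L-1\le M-2$. ∎

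For a chain, put $\Psi_0=\{\psi\in V^\perp:\psi_\Sigma=0\}$.

**Lemma 2.3.** *Fix a chain and suppose that $\epsilon_k\le1$. For $1\le i\le L$,*

$$\tfrac12\|(p_k-\eta)_{F_i}\|^2\le\sum_{j\in F_i}\langle\eta_j,\eta_j-p_{k,j}\rangle\lesssim\epsilon_k^{2^{1-i}}.\tag{7}$$

*Moreover, $p_k$ is within $O(\epsilon_k^{2^{-L}})$ of a certificate.*

*Proof.* Since $z^{(i)}\perp\eta$,

$$\sum_{j\in F_i}\langle z^{(i)}_j,\eta_j-p_{k,j}\rangle=-\langle z^{(i)},Cp_k\rangle+\sum_{j\in S_{i-1}}\langle z^{(i)}_j,p_{k,j}-\eta_j\rangle.$$

Thus (7) follows by induction from (6) and Lemma 2.1.

Let $\tilde p$ be the projection of $p_k$ onto $\eta+\Psi_0$. Then

$$t:=\|p_k-\tilde p\|\lesssim\|Cp_k\|+\|(p_k-\eta)_\Sigma\|\lesssim\epsilon_k^{2^{-L}}.$$

Choose $\mu>0$ with $|\eta_j|\le1-\mu$ outside $\Sigma$. Since $|\tilde p_j|\le1+t$, the field $(\mu\tilde p+t\eta)/(\mu+t)$ is a certificate. It lies within $O(t)$ of $p_k$. ∎

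Applying (7) at a fixed point shows that all certificates agree on $\Sigma$. In particular, if $L\ge1$, every fixed point is a boundary fixed point.

## 3 Convergence Rates along a Chain

### 3.1 Upper Bounds

**Lemma 3.1.** *Every fixed point is the center of a ball, of radius at most one, in which $\|e_k\|\le\Gamma\epsilon_k$ for a constant $\Gamma$.*

*Proof.* Write the fixed point as $v_*+\tau\eta$, with saturated set $\Sigma$. In a small ball, $v_k$ vanishes outside $\Sigma$. Consider the closed cone

$$\mathcal T=\{z:\ z_j\in\mathbb R\eta_j\text{ on }S,\quad z_j\in\mathbb R_{\ge0}\eta_j\text{ on }\Sigma\setminus S,\quad z_j=0\text{ outside }\Sigma\}.$$

If $z\in\mathcal T\cap V$, then $\|v_*+tz\|_{1,2}=\langle\eta,v_*+tz\rangle=\|v_*\|_{1,2}$ for small $t>0$. By (U), $z=0$. Compactness now gives $\|z\|\lesssim\|(I-C)z\|$ on $\mathcal T$.

Apply this to $z_j=|v_{k,j}|\eta_j-v_{*,j}$. Since $e_{k,j}-z_j=|v_{k,j}|(p_{k,j}-\eta_j)$, Lemma 2.1 gives

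$$\|e_k\|\lesssim r_k+\|e_k-z\|\lesssim\epsilon_k+\|p_k-\eta\|\,\|e_k\|.$$

The last term can be absorbed when the ball is small. ∎

**Lemma 3.2.** *Let $q_0$ lie in such a ball. If $D_k\le\Delta k^{-\sigma}$ for all $k\ge1$, where $\Delta>0$ and $0\le\sigma\le1$, then $r_k\lesssim\Delta k^{-1-\sigma}$.*

*Proof.* Projecting the first identity in (4) onto $V^\perp$ and $V$ gives

$$\tau(p_{i+1}-p_i)=-a_{i+1}+b_{i+1}-b_i,\qquad b_{i+1}=C(e_i-e_{i+1}).$$

Together with $\langle v_{i+1},p_{i+1}-p_i\rangle\ge0$, these yield

$$\begin{aligned}\|a_{i+1}\|^2&\le\tau(g_i-g_{i+1})+\langle e_{i+1},b_{i+1}-b_i\rangle,\\ \|b_{i+1}\|^2&=\langle e_i,b_i\rangle-\langle e_{i+1},b_{i+1}\rangle+\langle e_i,b_{i+1}-b_i\rangle.\end{aligned}$$

We sum over $i\ge k$. Lemmas 2.1 and 3.1 give $\sum_{i\ge k}\|e_i\|^2\le\Gamma^2D_k^2$ and $\tau g_k\le r_kD_k$. By (5), $\sum_{i\ge k}\|b_{i+1}-b_i\|^2\le r_k^2$. Therefore

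$$kr_{2k}^2\le\sum_{i>k}r_i^2\le(1+3\Gamma)D_kr_k.$$

The numbers $x_k=k^{1+\sigma}r_k/\Delta$ thus satisfy $x_1\le1$ and $x_{2k}^2\le16(1+3\Gamma)x_k$. They are bounded by $16(1+3\Gamma)$ along powers of two. Monotonicity of $r_k$ covers the other indices. ∎

**Proposition 3.3.** *Suppose that a chain of length $L$ exists, and let $q_0$ lie in a ball from Lemma 3.1. If $L=0$, then $q_k$ and $u_k$ converge linearly. If $L\ge1$ and $\beta=\beta_L$, then*

$$D_k\lesssim k^{-\beta},\qquad r_k\lesssim k^{-1-\beta},\qquad \|u_{k+1}-u_*\|\lesssim\epsilon_k\lesssim k^{-1/2-\beta}.\tag{8}$$

*Proof.* Lemmas 2.3 and 3.1 give

$$D_k\lesssim\epsilon_k^{2^{-L}}.\tag{9}$$

By Lemma 2.1, $D_{k+1}^2\le D_k^2-cD_k^{2^{L+1}}$ for some $c>0$. For $L=0$ this is geometric decay. For $L\ge1$, the quantity $D_k^{-1/\beta}$ grows by at least a positive constant per step as long as $D_k\neq0$. This proves the first bound in (8).

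Lemma 3.2 then bounds $r_k$, and $\epsilon_k^2\le2r_kD_k$ bounds $\epsilon_k$. For any $L$, we have $\|u_{k+1}-u_*\|\lesssim\epsilon_k\le D_k$ by (4) and Lemma 3.1, because $\mathcal K$ is injective on $\mathrm{Kernel}(A)$. ∎

### 3.2 Lower Bounds

From now on $d=2$. A pixel is written $(x,y)$, and a field has horizontal and vertical components $z=(z^{\rm h},z^{\rm v})$. Let $V_0$ be the space of elements of $V$ supported in $\Sigma$.

**Proposition 3.4.** *Suppose that a chain has length $L\ge2$, that $\eta$ is horizontal on each $F_i$, and that the following conditions hold.*

- **(A)** *For $2\le i\le L$, every $z\in V_0$ with $z^{\rm v}=0$ on $F_{i-1}\cup F_i$ satisfies $\sum_{j\in F_i}\langle z_j,\eta_j\rangle=0$.*
- **(B)** *The map $V_0\to\mathbb R^{F_L}$, $z\mapsto z^{\rm v}_{F_L}$, is not onto.*

*Then (1) is $L$-slow.*

*Proof.* We work in a sufficiently small ball around $q_*=v_*+\tau\eta$. Put $\beta=\beta_L$ and $\alpha=1-2^{-L}$, and note that

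$$2^L\beta=\tfrac12+\beta,\qquad(1+2\beta)\alpha=1.$$

*Step 1: the primal iterate is very small on $F_L$.* For fixed $k$, let $h_i=\sum_{j\in F_i}|v_{k,j}|$ and $\omega_i=\|(p_k-\eta)_{F_i}\|$. On $F_i$ we have $e_{k,j}=|v_{k,j}|p_{k,j}$, so

$$\langle e_{k,j},\eta_j\rangle\ge\tfrac12|v_{k,j}|,\qquad|e_{k,j}^{\rm v}|\le\omega_i|v_{k,j}|.$$

The field $e_k$ is supported in $\Sigma$, and $\|(I-C)e_k\|\le r_k$. It is therefore within $O(r_k)$ of $V_0$. Condition (A) gives

$$h_i\lesssim r_k+\omega_{i-1}h_{i-1}+\omega_ih_i\qquad(2\le i\le L).$$

The last term can be absorbed. Starting from $h_1\lesssim\epsilon_k$ and using (7), we obtain

$$h_L\lesssim r_k+\epsilon_k^{1+1/2+\dots+2^{1-L}}=r_k+\epsilon_k^{2\alpha}\lesssim r_k+(r_kD_k)^\alpha.\tag{10}$$

*Step 2: a slowly moving coordinate.* Define

$$\Psi=\{\psi\in V^\perp:\ \psi=0\text{ on }S_{L-1},\ \ \psi^{\rm h}=0\text{ on }F_L\}\supset\Psi_0.$$

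By (B), some nonzero vertical field supported in $F_L$ is orthogonal to $V_0$. It then agrees on $\Sigma$ with an element of $V^\perp$, so $\Psi\ne\Psi_0$. Let $\Pi\ne0$ be the orthogonal projection onto $\Psi\cap\Psi_0^\perp$, and put $T_k=\|\Pi(q_k-q_*)\|$.

For $\psi\in\Psi$, (4) gives $\langle\psi,q_{k+1}-q_k\rangle=-\sum_{j\in F_L}\psi_j^{\rm v}e_{k,j}^{\rm v}$. Hence $|T_{k+1}-T_k|\le h_L\omega_L$. All certificates agree on $\Sigma$, so $\omega_L\le D_k/\tau$. By (10),

$$|T_{k+1}-T_k|\lesssim\big(r_k+(r_kD_k)^\alpha\big)D_k.\tag{11}$$

The fixed points form a neighborhood of $q_*$ in $q_*+\Psi_0$. Thus $D_k=\mathrm{dist}(q_k-q_*,\Psi_0)$ in our ball. Lemmas 2.1 and 3.1 and both inequalities in (7) give $\mathrm{dist}(q_k-q_*,\Psi)\lesssim\epsilon_k^{2^{1-L}}$. By (8), there is a constant $c_1$ such that

$$T_k\le D_k\le T_k+c_1k^{-2\beta}.\tag{12}$$

*Step 3: the initial phase.* Fix $0<\chi<1$. Suppose that $\delta=\|q_0-q_*\|>0$ and $T_0>\chi\delta$. For a parameter $\lambda\geq\delta$, put $K=\lceil(\lambda/\delta)^{1/\beta}\rceil$.

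We have $D_k\le\delta$, and Lemma 3.2 with $\sigma=0$ gives $r_k\lesssim\delta/(k+1)$. Summing (11) and using $1-\alpha=2\alpha\beta$, we get

$$\frac{|T_K-T_0|}\delta\lesssim\delta\log(2K)+\delta^{2\alpha}K^{1-\alpha}\lesssim\delta\log(2K)+\lambda^{2\alpha}.$$

Choose $\lambda$ small in terms of $\chi$, and then take $\delta$ sufficiently small. Then $T_K\ge\chi\delta/2$. In terms of $y_k=k^\beta T_k$, this gives $y_K\ge y_*:=\chi\lambda/2$. Note that $K\to\infty$ as $\delta\to0$.

*Step 4: the lower bound persists.* Suppose that $k\ge K$ and $y_k\ge y_*$. For large $K$, (12) gives $D_k\le2T_k$. Then (8) and (11) imply

$$y_{k+1}\ge y_k\Big(1+\frac1k\Big)^\beta\Big(1-c_2\frac{k^{-\beta}+y_k^\alpha}k\Big),$$

where $c_2$ is independent of $\chi$, $\lambda$ and $\delta$. We may assume that $\lambda$ was chosen with $c_2(2y_*)^\alpha\le\beta/2$.

If $y_k\le2y_*$, the product of the last two factors is at least one for large $K$. If $y_k>2y_*$, it is at least $1/2$ for large $K$, because $y_k\lesssim1$ by (8). In both cases $y_{k+1}\ge y_*$. By induction, $D_k\ge y_*k^{-\beta}$ for all $k\ge K$.

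*Step 5: conclusion.* By (8) and (9), $D_k=\Theta(k^{-\beta})$, $\epsilon_k=\Theta(k^{-1/2-\beta})$ and $r_k=o(\epsilon_k)$. On $S$ we have $p_{k,j}=v_{k,j}/|v_{k,j}|$, so

$$g_k=\tfrac12\sum_{j\in S}|v_{*,j}||p_{k,j}-\eta_j|^2\lesssim\|e_k\|^2.$$

Hence $\|e_k\|=\Theta(\epsilon_k)$, and (4) gives the rate of $u_k$.

For each $\chi$, these rates hold on an open set of the form

$$\{q_0:\ 0<\|q_0-q_*\|<\delta(\chi),\quad\|\Pi(q_0-q_*)\|>\chi\|q_0-q_*\|\}.$$

Since $\Pi\ne0$, the union of these sets has density one at $q_*$. ∎

### 3.3 An Explicit Example and the Proof of Theorem 1.2

*Proof of part (i).* The iterates eventually enter the ball of Lemma 3.1 around $q_\infty$. Apply Lemma 2.2 and Proposition 3.3 from that time on. ∎

*Proof of part (ii).* Put $L=M-1$. On $\mathbb Z_M\times\mathbb Z_{30}$, observe every frequency except those with vertical index $15$. Then $\mathrm{Kernel}(A)=\{(-1)^yw(x)\}$, and $V$ consists of the fields

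$$z(x,y)=(-1)^y\big(w(x+1)-w(x),\,-2w(x)\big).\tag{13}$$

Number the columns $x=1,\dots,M$. For $J\subsetneq\{1,\dots,L\}$, define the positive profiles

$$f(x)=x,\qquad f_J(x)=x-|J\cap[1,x-1]|.$$

The periodic forward difference of $f_J$ vanishes on $J$. Elsewhere it has the same sign as that of $f$. Form a band of ten rows, numbered $0$ to $9$:

$$0,\ f,\ 0,\ f,\ f,\ 0,\ f_J,\ 0,\ f_J,\ f_J.$$

The image $u_*$ consists of three bands, with $J=\{1\}$, $\{1\}$ and $\{2,\dots,L\}$. In each band, the flat pixels are those in row $8$ with $x\in J$.

Let $\eta$ be the normalized gradient on $S$ and $(1,0)$ at flat pixels. In each band, $\eta$ takes equal values on the row pairs $(0,5)$, $(2,7)$, $(1,4)$, $(6,9)$ and $(3,8)$. The two rows of each pair have opposite parity. Thus $\eta\perp V$, and $\eta$ is a certificate.

Any minimizing gradient $v_*+z$ must be parallel to $\eta$ at every pixel. In row $3$ this forces $w=0$ in (13), which proves (U).

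Let $F_i$ be the set of flat pixels in column $M-i$. Taking $w$ to be the indicator of column $M-i+1$ gives $z^{(i)}$, so we have a chain of length $L$. If $z^{\rm v}$ vanishes on $F_{i-1}\cup F_i$, then $w(M-i)=w(M-i+1)=0$, which gives (A). Every $z\in V$ takes the same value at the two pixels of $F_L$, which gives (B). Proposition 3.4 applies.

It remains to bound the angle. Let $E=\sum_{x\le L}|z(x,0)|^2$. By (13), $\|w\|^2\le2E$ and $|z(M,0)|^2\le6\|w\|^2$. Hence $\|z\|^2\le30\cdot13E$. Each column $x\le L$ contains a flat pixel, so $\|z_{S^c}\|^2\ge E$. Therefore $\sin^2\theta_1\ge1/390$. ∎

## 4 The Main Result on Random Masks

Fix $L\ge2$, and put $\mu=1/(192(L+1))$ and $c_L=\mu^2/10$. Let $n$, $m$ and $\Omega$ be as in Theorem 1.1, with $n$ large. Constants in $O(\cdot)$ and $\Theta(\cdot)$ in Section 4.1 depend only on $L$.

### 4.1 Three Properties of a Random Mask

Put $\rho=m/N$. Let $P$ be the largest power of two with $(1-\rho)^P\ge n^{-1/3}$. Since $\rho\le|\log(1-\rho)|\le3\rho$,

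$$n^{-1/3}\le(1-\rho)^P<n^{-1/6},\qquad\tfrac1{18}\log n\le\rho P\le\tfrac13\log n.\tag{14}$$

In particular $L+2\le P\le n^{2c_L}\log n$, and $P$ divides $n$. Partition the frequencies into the cosets

$$\mathcal C(a,b)=\{(a+ln/P,\,b):0\le l<P\},\qquad0\le a<n/P,\quad b\in\mathbb Z_n.$$

Call a coset *thin* if it contains at most $L$ elements of $\Omega$. Let $\mathcal B_a=\{b:\mathcal C(a,b)\text{ is thin}\}$.

**Lemma 4.1.** *With probability tending to one, the following hold.*

- **(M1)** *For some odd $\xi\in(0,n/2)$, both $\mathcal C(0,\xi)$ and $\mathcal C(0,-\xi)$ are disjoint from $\Omega$.*
- **(M2)** *The coset $\mathcal C(0,0)$ is not thin. Each $\mathcal B_a$ has at most $n/256$ elements, and at most $15$ in any residue class modulo $n/64$.*
- **(M3)** *There is a real function $\kappa$ with spectrum in $\Omega\cup-\Omega$ and periods $(P,0)$ and $(0,64)$. It equals one on the period lattice and satisfies $|\kappa|\le\mu$ elsewhere.*

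*Proof.* Give the frequencies independent uniform labels in $[0,1]$. Let $\Omega$ consist of zero and the $m-1$ nonzero frequencies with the smallest labels. Let $\Omega^\pm$ consist of the frequencies with labels at most $\rho_\pm=\rho(1\pm1/\log n)$. By Chebyshev's inequality,

$$\Omega^-\subset\Omega\subset\Omega^+\cup\{0\}$$

with probability tending to one. It therefore suffices to check (M1) for $\Omega^+$ and the other properties for $\Omega^-$. By (14), $(1-\rho_\pm)^P=\Theta((1-\rho)^P)$.

There are $n/4$ candidates for $\xi$. They succeed independently, each with probability at least a constant times $n^{-2/3}$. This proves (M1).

The cosets are thin for $\Omega^-$ independently, each with probability

$$\sum_{l\le L}\binom Pl\rho_-^l(1-\rho_-)^{P-l}=O\big((\log n)^Ln^{-1/6}\big)\le n^{-1/7}.$$

Hoeffding's inequality and a union bound give $|\mathcal B_a|\le n/256$ for all $a$. The probability that some $\mathcal B_a$ has $16$ elements in one residue class is at most $n^2\binom{64}{16}n^{-16/7}\to0$. This proves (M2).

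Let $H=\frac nP\mathbb Z_n\times\frac n{64}\mathbb Z_n$, and put $\Lambda=64P\rho_-\ge3\log n$. The function

$$X(j)=\sum_{\ell\in H\cap\Omega^-}\cos(2\pi\,\ell\cdot j/n)$$

has expectation $\Lambda$ on the period lattice and zero elsewhere. Apply Bernstein's inequality at the $64P$ pixels of a period cell. It gives $|X-\mathbb EX|\le\mu\Lambda/2$ everywhere, except with probability

$$128P\,e^{-\mu^2\Lambda/10}\le128\,n^{-\mu^2/10}\log n\to0.$$

Take $\kappa=X/X(0)$. ∎

From now on, $\Omega$ is any mask satisfying (M1)–(M3).

### 4.2 Characterization of Gradients Supported on Strips

By *class $x$* we mean the set of pixels whose first coordinate is congruent to $x$ modulo $P$. Let $\Sigma$ be the union of the classes $0,\dots,L$, and let $V_0$ be the space of elements of $V$ supported in $\Sigma$. Define

$$\varphi(y)=\cos\big(2\pi\xi(y-\tfrac12)/n\big),\qquad\text{so that}\quad\varphi(0)=\varphi(1)>0.$$

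By (M1), the image equal to $\varphi(y)$ on one class and zero elsewhere lies in $\mathrm{Kernel}(A)$. We use three sets of rows:

$$\begin{aligned}G&=\{y:\ y\bmod64\in\{0,3,6,\dots,42\}\},\qquad G^+=\{y\in G:\varphi(y)>0\},\\ R&=\{y:\ y\bmod64\in\{45,46,\dots,59\}\}.\end{aligned}$$

**Lemma 4.2.** *Every $z\in V_0$ has the following properties.*

*(a) $z^{\rm v}=0$ on class $0$.*

*(b) The sum of $z$ over each class is zero.*

*(c) If a component of $z$ vanishes on the rows $G^+$ of a class, or on the rows $R$ of a class, then it vanishes on that whole class.*

*Proof.* Write $z=\mathcal Kw$. Since $z=0$ on class $-1$, the image $w$ is constant along each column of the classes $-1$ and $0$. This proves (a).

Let $z^\bullet$ be either component of $z$, and put

$$\phi_{a,x}(y)=\sum_{x'\equiv x\ (\mathrm{mod}\ P)}z^\bullet(x',y)\,e^{-2\pi\mathrm iax'/n}.$$

For $0\le a<n/P$, these functions determine $z^\bullet$ on class $x$. Up to normalization,

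$$\widehat{z^\bullet}(a+ln/P,\,b)=\sum_{x=0}^L\widehat{\phi_{a,x}}(b)\,e^{-2\pi\mathrm ilx/P}.$$

The left side vanishes on $\Omega$. The right side is a polynomial of degree at most $L$ in $e^{-2\pi\mathrm il/P}$. Unless $\mathcal C(a,b)$ is thin, this polynomial has $L+1$ zeros and all its coefficients vanish. Thus $\phi_{a,x}$ has spectrum in $\mathcal B_a$. The case $a=b=0$ proves (b).

For (c), we show that a function $\phi$ with spectrum in $\mathcal B_a$ is zero if it vanishes on $G^+$ or on $R$.

Suppose first that it vanishes on $G^+$. Let $\xi'$ be the inverse of $\xi$ modulo $n$, and fix $y\in G$. Along the progression $y+64\xi't$, the phase of $\varphi$ advances by $2\pi\cdot64/n$ per step. Hence at least $n/256$ consecutive terms lie in $G^+$. The sequence $t\mapsto\phi(y+64\xi't)$ is a sum of at most $n/256$ exponentials. By the Vandermonde determinant it vanishes identically. Thus $\phi=0$ on $G$.

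In both cases, $\phi$ now vanishes on $y_l+64\mathbb Z$ for a progression $y_0,\dots,y_{14}$ with odd difference $\sigma$. Taking Fourier coefficients along these sets gives, for each residue $b_0$,

$$\sum_{b\equiv b_0\ (\mathrm{mod}\ n/64)}\hat\phi(b)\,e^{2\pi\mathrm iby_l/n}=0\qquad(0\le l\le14).$$

By (M2), this system has at most $15$ unknowns. Its nodes $e^{2\pi\mathrm ib\sigma/n}$ are distinct, because $\sigma$ is odd and $n$ is a power of two. A second Vandermonde argument gives $\hat\phi=0$. ∎

### 4.3 Construction of the Image and Its Certificate

Let $f$ be the $P$-periodic ramp with $f(x)=x$ for $1\le x\le L$ and $f(x)=0$ at the other residues. For $y\in G$, define

$$f_y=\begin{cases}0,&y=0,\\ \min(f,1),&y\in G^+\setminus\{0\},\\ f,&y\in G\setminus G^+.\end{cases}$$

We define an image $u^{t,\zeta}$ in two stages. For each $y\in G$, set both rows $y$ and $y+1$ equal to $tf_y$, and set all remaining rows equal to $f$. Then add a correction $\zeta$ that is $P$-periodic in $x$ and supported on the rows $R$ of the classes $1,\dots,L$. The gradient of $u^{t,\zeta}$ is supported in $\Sigma$.

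Put $s(x)=1$ on the classes $0,\dots,L-1$ and $s(x)=-1$ on class $L$.

**Lemma 4.3.** *There are $t>0$ and $\zeta$ such that $u_*=u^{t,\zeta}$ has a certificate $\eta$ with saturated set $\Sigma$. The flat pixels in $\Sigma$ are exactly:*

- *rows $0$ and $1$ of class $0$;*
- *rows $G^+$ of the classes $1,\dots,L-1$;*
- *row $0$ of class $L$.*

*At these pixels, and on all rows $G$ of $\Sigma$, we have $\eta=(s(x),0)$.*

*Proof.* Let $\Sigma'$ be the support of $\mathcal Ku^{0,0}$. The set $\Sigma\setminus\Sigma'$ consists of the rows $G$ of $\Sigma$ and the rows $G+1$ of class $0$. On this set, $\mathcal Ku^{t,\zeta}$ is a nonnegative multiple of $(s(x),0)$ for $t\ge0$.

Define a field $\nu(t,\zeta)$ on $\Sigma$ as the normalized gradient of $u^{t,\zeta}$ on $\Sigma'$, and as $(s(x),0)$ on $\Sigma\setminus\Sigma'$. It is smooth near $(0,0)$. We must extend it to an element of $V^\perp$ of length less than one outside $\Sigma$.

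*The periodic case.* The field $\nu(0,0)$ has periods $(P,0)$ and $(0,64)$. A period cell contains $64(L+1)=1/(3\mu)$ pixels $j$ of $\Sigma$. We seek an extension

$$\eta^0=\sum_j\gamma_j\,\kappa(\cdot-j),\qquad\gamma_j\in\mathbb R^2,$$

where the sum runs over those pixels. By (M3), the interpolation matrix has unit diagonal and absolute off-diagonal row sums at most $1/3$. So there is a solution with $\max_j|\gamma_j|\le3/2$, and $|\eta^0_j|\le1/2$ outside $\Sigma$. The spectrum of $\eta^0$ lies in $\Omega\cup-\Omega$, so $\eta^0\in V^\perp$.

*The perturbation.* A field on $\Sigma$ extends to an element of $V^\perp$ if and only if it is orthogonal to $V_0$. Since $\nu(t,\zeta)$ is $P$-periodic in $x$, averaging reduces this condition to orthogonality to the subspace $V_0^{\rm per}$ of fields with the same periodicity. The condition holds at $(0,0)$.

The derivative of $\nu$ at $(0,0)$ in the direction $\zeta$ is

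$$\Big(0,\ \frac{\zeta(x,y+1)-\zeta(x,y)}{|f(x+1)-f(x)|}\Big).$$

Suppose that $z\in V_0^{\rm per}$ is orthogonal to all these fields. Then $z^{\rm v}(x,y-1)=z^{\rm v}(x,y)$ on the rows $R$ of the classes $1,\dots,L$. Apply Lemma 4.2(c) to the difference of $z$ and its vertical translate. It shows that $z^{\rm v}$ is independent of $y$ on these classes. Being a periodic vertical difference, it vanishes there.

By Lemma 4.2(a), $z^{\rm v}=0$ everywhere. Since $z$ is a gradient, $z^{\rm h}$ is then independent of $y$, and hence constant on each class. Lemma 4.2(b) gives $z=0$.

Thus the projection of $\nu(t,\zeta)$ onto $V_0^{\rm per}$ has a surjective derivative in $\zeta$ at $(0,0)$. By the implicit function theorem, for small $t>0$ there is $\zeta(t)\to0$ with $\nu(t,\zeta(t))\perp V_0$.

Extend $\nu(t,\zeta(t))-\nu(0,0)$ to $V^\perp$ by a fixed linear extension map, and add $\eta^0$. For small $t$, the resulting field $\eta$ has length less than one outside $\Sigma$. It is the required certificate. The gradient remains nonzero on $\Sigma'$, so the list of flat pixels follows from the definition of $f_y$. ∎

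### 4.4 The Proof of the Main Theorem

*Proof of Theorem 1.1(i).* Take the image and certificate of Lemma 4.3. By (14),

$$|S|\le(L+1)N/P\le36(L+1)\,m/\log N.$$

*Property (U).* The certificate shows that $u_*$ is a minimizer. Let $v=v_*+z$ be the gradient of any minimizer. Then $\|v\|_{1,2}=\langle\eta,v\rangle$, so $z\in V_0$ and $v_j=|v_j|\eta_j$. In particular $z^{\rm v}=0$ on the rows $G$. By Lemma 4.2(c), $z^{\rm v}=0$ everywhere, so $z^{\rm h}$ is independent of $y$.

Row $0$ is entirely flat, which gives $s(x)z^{\rm h}\ge0$ on $\Sigma$. Thus $z^{\rm h}$ has one sign on each class. Lemma 4.2(b) forces $z=0$.

*Property (T).* Let $z=\mathcal Kw\in V$ be supported in $S$. By Lemma 4.2(c), $z$ vanishes on the classes $1,\dots,L-1$. Therefore $w$ is independent of $y$ on the classes $1,\dots,L$. With Lemma 4.2(a), this gives $z^{\rm v}=0$ everywhere. So $z$ is independent of $y$. It vanishes on row $0$, and hence $z=0$.

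*The chain.* For $1\le i\le L$, let $F_i$ be the set of flat pixels of class $L-i$. Add row $0$ of class $L$ to $F_1$. Let $z^{(i)}\in V$ be the gradient of the image equal to $\varphi(y)$ on class $L-i+1$ and zero elsewhere. Explicitly,

$$z^{(i)}=\begin{cases}(\varphi(y),\,0)&\text{on class }L-i,\\ (-\varphi(y),\ \varphi(y+1)-\varphi(y))&\text{on class }L-i+1,\\ 0&\text{elsewhere.}\end{cases}$$

Since $\varphi>0$ on $G^+$ and $\varphi(1)=\varphi(0)>0$, this field is a positive multiple of $\eta_j$ at every $j\in F_i$. It vanishes outside $S_i$. We therefore have a chain of length $L$.

*Conditions (A) and (B).* Let $i\ge2$, and let $z\in V_0$ have $z^{\rm v}=0$ on $F_{i-1}\cup F_i$. By Lemma 4.2(a) and (c), $z^{\rm v}=0$ on the classes $L-i$ and $L-i+1$. Hence $z^{\rm h}$ is independent of $y$ on class $L-i$. By Lemma 4.2(b), its sum over each row of that class is zero. The set $F_i$ is a union of such rows, and $\eta=(1,0)$ on it. This proves (A).

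Condition (B) follows from Lemma 4.2(a), because $F_L$ lies in class $0$. By Proposition 3.4, the problem is $L$-slow. ∎

*Proof of Theorem 1.1(ii).* We use two published results.

1. Let $s,N\to\infty$. A suitable number $O(s\log^2s\log N)$ of independent uniform rows of the Fourier matrix has, after rescaling, restricted isometry constant $\delta_{2s}<1/3$ with probability tending to one [16].
2. If $\delta_{2s}<1/3$, then $\|w_S\|_1<\|w_{S^c}\|_1$ for every nonzero kernel vector $w$ and every $|S|\le s$ [17, Theorems 4.5 and 6.9].

The mask can be coupled to contain $m-1$ independent uniform frequencies. So, with probability tending to one, the last inequality holds on $\mathrm{Kernel}(A)$ for $s=\lfloor cm/\log^3N\rfloor$.

Let $0\ne z\in V$. Each image $\cos\vartheta\,z^{\rm h}+\sin\vartheta\,z^{\rm v}$ lies in $\mathrm{Kernel}(A)$. Averaging over $\vartheta$, as in [18], gives

$$\|z_S\|_{1,2}<\|z_{S^c}\|_{1,2}.$$

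This implies (U) by the triangle inequality. A chain of positive length would give

$$0=\langle z^{(1)},\eta\rangle\ge\|z^{(1)}_{S^c}\|_{1,2}-\|z^{(1)}_S\|_{1,2}>0.$$

So the chain of Lemma 2.2 has length zero. Proposition 3.3 gives linear convergence once the iterates are near their limit. ∎

## 5 Concluding Remarks

The interior fixed point hypothesis in [1] cannot be dropped on the basis of exact recovery and a positive principal angle. On large dyadic grids, for the sampling rates of Theorem 1.1, almost every mask admits sparse images with both properties for which the exponent of the auxiliary variable is arbitrarily small. The image error remains $o(k^{-1/2})$, and no larger exponent holds for all such images.

The lower bounds have three limitations. The proof of Theorem 1.1 needs a very large $n$, so it does not predict behavior at practical resolutions; the examples of Theorem 1.2 are small and explicit. The random construction uses subgroups and does not cover prime side lengths. Finally, the slow initial guesses lie near a fixed point, and we make no claim about the zero-filled initialization used in the experiments of [1].
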